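# Distributed Proximal Splitting with Self-Tuning Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed proximal splitting algorithms assign a weight to every node. The best weights depend on the dual solution and on how the linear operators of the nodes overlap, and a wrong choice can cost a factor $\sqrt M$ with $M$ nodes. We propose an accelerated algorithm in which every node tunes its own weight from local quantities. Up to a logarithmic factor and an additive term independent of the accuracy, it attains the rate of the best weights in hindsight. We express this rate by a constant that involves only the active nodes, and we prove a lower bound with the same constant.

## 1 Introduction

We study the convex problem

$$
\operatorname*{minimize}_{x\in\mathcal X}\ \Psi(x):=R(x)+\sum_{m=1}^M\big(F_m(x)+H_m(K_mx)\big).\tag{1}
$$

This is the template of Condat, Malinovsky and Richtárik (2022), hereafter CMR, with their factor $1/M$ absorbed in the functions. The $K_m:\mathcal X\to\mathcal U_m$ are nonzero linear operators between finite-dimensional real Hilbert spaces. The functions $R$ and $H_m$ are proper, closed and convex, and $F:=\sum_mF_m$ is convex and $L$-smooth.

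Unless stated otherwise, $R$ is $\mu$-strongly convex, with $0<\mu\le L$. Strong convexity of $F$ can be moved to $R$, and $L$ can always be increased. Node $m$ holds $F_m,H_m,K_m$, and a master holds $R$. In one *round*, the master receives the sum of one vector per node and broadcasts one vector and one scalar.

CMR lift (1) to a product space with weights $\omega_m$. After division by their parameter $\eta$, these weights are *admissible*:

$$
\omega_m\ge0,\qquad \sum_m\omega_mK_m^*K_m\preceq I.\tag{2}
$$

Their accelerated algorithm satisfies $\|x^k-x^\star\|^2=O(1/k^2)$. Let $\lambda_m^\star$ be the norm of the optimal multiplier of node $m$. When the dual variables start at zero, the dual part of the constant in this rate is of order $\|\lambda^\star\|_\omega^2/\mu^2$, where

$$
\|\lambda\|_\omega^2:=\sum_m\lambda_m^2/\omega_m\qquad(\text{with }0/0=0).
$$

CMR suggest rules of thumb for $\omega$. However, minimizing this constant requires knowing $\lambda^\star$ and solving a semidefinite program that involves all the $K_m$. We show that neither is needed. The relevant quantity is

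$$
\Gamma(\lambda):=\max_{\|x\|\le1}\ \sum_m\lambda_m\|K_mx\|,\qquad\lambda\in\mathbb R_+^M,
$$

which is at most $\|\lambda\|_\omega$ for every admissible $\omega$.

### 1.1 Contributions

1. **An algorithm without weights.** Each node tunes its dual stepsize from its own residuals and the iterates it receives. It needs a bound on the norm of its own operator, and nothing about the other operators or the multipliers. It applies $\nabla F_m$, $K_m$ and $K_m^*$ once per round.

2. **The rate of the best weights.** With $s$ active nodes and $\ell=\log(3Mk)$, the last iterate satisfies $\|x^k-x^\star\|^2\le\varepsilon$ after
$$
k=O\Big(\sqrt{L/\mu}\,\log\frac{2LD}{\mu\sqrt\varepsilon}+\frac{\Gamma(\lambda^\star)\sqrt\ell}{\mu\sqrt\varepsilon}+s\,\ell\Big)
$$
rounds, where $D\ge\|x^0-x^\star\|$. Inactive nodes count only inside the logarithm. If weights are supplied, the algorithm also retains their guarantee, without logarithmic loss.

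3. **Lower bounds.** For every family of operators, applied to vector-valued variables, and every $\lambda$, deterministic methods need $\Omega(\Gamma(\lambda)/(\mu\sqrt\varepsilon))$ rounds, even if they know $\lambda$ and all the operators. Moreover, fixed weights can need $\Omega(\sqrt M)$ rounds where our algorithm needs $O(\log^{2/3}M)$.

We do not know whether the factor $\sqrt\ell$ and the term $s\ell$ are necessary. Our bounds count rounds. Within a round, the nodes and the master each perform a scalar search using their own proximity operator.

### 1.2 Related Work

**Choice of stepsizes.** Acceleration by varying stepsizes goes back to Chambolle and Pock (2011). Recent accelerated methods for three functions (Condat, Sadiev and Richtárik, 2026; Sadiev, Condat and Richtárik, 2026) have rates governed by the norm of the stacked operator. Diagonal preconditioning (Pock and Chambolle, 2011) selects weights from the operators alone.

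Linesearch and auto-conditioning (Malitsky and Pock, 2018; Lan and Li, 2024) remove the need to know an operator norm. Xu et al. (2017) adapt one penalty per node and prove convergence under a summability condition on the changes. Ene and Nguyen (2022) use per-coordinate steps for variational inequalities. Zhang, Gao and Udell (2026) learn preconditioners through envelope functions. To our knowledge, none of these works bounds the complexity of (1) by the constant of the best weights.

**Constraints and maxima.** Entropic methods (Nemirovski, 2004; Nesterov, 2005) depend logarithmically on the number of terms. Zhang and Lan (2023) remove this dependence from the number of rounds, with a master that receives all messages separately and solves a saddle-point subproblem. For constraints, these approaches lead to the constant $\sum_m\lambda_m^\star\|K_m\|$, which can exceed $\Gamma(\lambda^\star)$ by a factor $\sqrt s$.

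**Tools that we borrow.**

- The potential of a node is a vector version of Squint (Koolen and van Erven, 2015), with the hyperbolic cosine used as in Pinelis (1994). It belongs to parameter-free online learning (Orabona and Pál, 2016; Cutkosky, 2019; Jacobsen and Cutkosky, 2022).
- Nonquadratic multiplier updates are classical (Eckstein, 1993).
- Cancelling one player's prediction errors with the other's movement is due to Rakhlin and Sridharan (2013).
- The treatment of $F$ follows Tseng (2008), with the damping of Carmon et al. (2022).
- Lemma 1 is a form of the little Grothendieck inequality (see Pisier, 2012).
- Theorem 2 adapts the chain constructions of Arjevani and Shamir (2015) and Woodworth and Srebro (2016).

Two steps are specific to this paper. Lemma 1 turns purely local guarantees into the constant of the best global weights. The master's damping supplies the a priori bound that the local learners need, at an additive cost.

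### 1.3 Organization of the paper

Section 2 presents the algorithm and its rates, Section 3 the lower bounds, and Section 4 some examples. The proofs of the main results are in Sections 5 and 6.

## 2 Minimization without Choosing the Weights

**Assumption 1.** There exist $x^\star$ and $u_m^\star\in\partial H_m(K_mx^\star)$ such that $0\in\nabla F(x^\star)+\partial R(x^\star)+\sum_mK_m^*u_m^\star$.

We set $\lambda_m^\star:=\|u_m^\star\|$ and call node $m$ *active* if $\lambda_m^\star>0$. The algorithm does not use $u^\star$, so our results hold for every choice of multipliers. Node $m$ knows a number $\kappa_m\ge\|K_m\|$, and we define $\Lambda(\lambda):=\sum_m\kappa_m\lambda_m$.

### 2.1 The Constant $\Gamma$

By the Cauchy–Schwarz inequality and (2), $\Gamma(\lambda)\le\|\lambda\|_\omega$ for all admissible $\omega$. The next lemma shows that $\Gamma$ also controls families of vectors.

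**Lemma 1 (little Grothendieck inequality).** *For all $\lambda\in\mathbb R_+^M$ and $d^1,\dots,d^k\in\mathcal X$,*

$$
\sum_m\lambda_m\Big(\sum_i\|K_md^i\|^2\Big)^{1/2}\le\sqrt{\pi/2}\;\Gamma(\lambda)\Big(\sum_i\|d^i\|^2\Big)^{1/2}.
$$

*Proof.* Let $\xi=\sum_ig_id^i$, with independent standard Gaussian variables $g_i$. Let $\nu_j$ be the eigenvalues of the covariance of $K_m\xi$, so that $\sum_j\nu_j=\sum_i\|K_md^i\|^2$. Then $\|K_m\xi\|$ has the law of $(\sum_j\nu_jh_j^2)^{1/2}$, with independent standard Gaussian $h_j$.

The Cauchy–Schwarz inequality gives $\sum_j\nu_j|h_j|\le(\sum_j\nu_j)^{1/2}(\sum_j\nu_jh_j^2)^{1/2}$. Hence $\mathbb E\|K_m\xi\|\ge\sqrt{2/\pi}\,(\sum_j\nu_j)^{1/2}$. Finally,

$$
\sum_m\lambda_m\mathbb E\|K_m\xi\|\le\Gamma(\lambda)\,\mathbb E\|\xi\|\le\Gamma(\lambda)\Big(\sum_i\|d^i\|^2\Big)^{1/2}.\qquad\square
$$

Suppose that $\kappa_m=\|K_m\|$ and that $\lambda$ has $s$ nonzero entries. Taking for the $d^i$ leading unit singular vectors of the corresponding operators yields

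$$
\Lambda(\lambda)^2\le\tfrac\pi2\,s\,\Gamma(\lambda)^2.\tag{3}
$$

### 2.2 Deriving the Self-Tuning Algorithm

Let $D\ge\|x^0-x^\star\|$, let $\varepsilon\in(0,D^2]$ be a target accuracy, and set $\rho_k:=\mu\sqrt{\varepsilon k}$. Let $\omega$ be any admissible weights. They are optional, since $\omega=0$ is allowed.

Node $m$ stores an accumulated residual $\theta_m\in\mathcal U_m$ and a scalar $V_m$, which records the movement it has observed. Its potential at round $k$ is

$$
\Phi_m^k(\theta,V):=\frac{\omega_m}{16}\|\theta\|^2+\frac{4\kappa_m\rho_1^3}{M}\int_0^{1/(4\kappa_m\rho_k)}\cosh(\eta\|\theta\|)\,e^{-2\eta^2V}\,d\eta.\tag{4}
$$

This function is nonnegative, nonincreasing in $k$, and smooth and strongly convex in $\theta$. Its gradient has the form

$$
\nabla_\theta\Phi_m^k(\theta,V)=\sigma_m^k(\|\theta\|,V)\,\theta .
$$

The positive scalar $\sigma_m^k$ is the current weight of the node. It increases with the residual and decreases with $V$.

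---

**Self-Tuning Distributed Algorithm**

**input:** $\mu$, $L$, $D$, $\varepsilon$, $x^0\in\operatorname{dom}R$, $(\kappa_m)$, $(\omega_m)$

**initialize:** $A_0:=0$, $S_0:=\mu^2\varepsilon/D^2$, $\bar x^0:=x^0$, $\theta_m^0:=0$, $V_m^0:=0$

**for** $k=1,2,\dots$ **do**

1. Everywhere, set
$$
\bar a_k:=\min\Big\{\sqrt{S_{k-1}},\ \max\Big\{\frac{S_{k-1}}{2L},\sqrt{\frac{S_{k-1}A_{k-1}}{2L}}\Big\}\Big\},\qquad p^k:=\frac{A_{k-1}\bar x^{k-1}+\bar a_kx^{k-1}}{A_{k-1}+\bar a_k}.
$$

2. At every node $m$, compute
$$
y_m^k:=\operatorname*{argmin}_y\ \bar a_kH_m(y)+\Phi_m^k\big(\theta_m^{k-1}+\bar a_k(K_mx^{k-1}-y),\,V_m^{k-1}\big),
$$
$$
\hat\theta_m^k:=\theta_m^{k-1}+\bar a_k(K_mx^{k-1}-y_m^k),\qquad u_m^k:=\nabla_\theta\Phi_m^k(\hat\theta_m^k,V_m^{k-1}),
$$
and transmit $\nabla F_m(p^k)+K_m^*u_m^k$.

3. At the master, let $g^k$ be the sum of the messages, and define
$$
x(\tau):=\operatorname{prox}_{(\tau\bar a_k/S_{k-1})R}\big(x^{k-1}-(\tau\bar a_k/S_{k-1})\,g^k\big).
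$$
Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that $\sqrt{S_{k-1}}\,\|x(\tau)-x^{k-1}\|\le\rho_k$. Broadcast $x^k:=x(\tau_k)$ and $\tau_k$.

4. Everywhere, set
$$
a_k:=\tau_k\bar a_k,\quad A_k:=A_{k-1}+a_k,\quad S_k:=S_{k-1}+\mu a_k,\quad\bar x^k:=\frac{A_{k-1}\bar x^{k-1}+a_kx^k}{A_k}.
$$

5. At every node $m$, set
$$
\theta_m^k:=\theta_m^{k-1}+a_k(K_mx^k-y_m^k),\qquad V_m^k:=V_m^{k-1}+\tau_k\bar a_k^2\|K_m(x^k-x^{k-1})\|^2.
$$

---

The search in Step 3 terminates, because $x^{k-1}\in\operatorname{dom}R$ implies $x(\tau)\to x^{k-1}$ as $\tau\to0$. We call round $k$ *full* if $\tau_k=1$ and *damped* otherwise.

In a full round with $\bar a_k=\sqrt{S_{k-1}}$, the primal stepsize is $\gamma=S_{k-1}^{-1/2}$, and the update of $S$ reads $\gamma\mapsto\gamma/\sqrt{1+\mu\gamma}$. This is the familiar accelerated rule.

Step 2 is an ordinary proximal step, whose stepsize solves a scalar equation. Its optimality condition is $u_m^k\in\partial H_m(y_m^k)$, that is,

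$$
y_m^k=\operatorname{prox}_{H_m/(\bar a_k\sigma)}\big(K_mx^{k-1}+\theta_m^{k-1}/\bar a_k\big),\qquad\sigma=\sigma_m^k(\|\hat\theta_m^k\|,V_m^{k-1}).\tag{5}
$$

If $H_m$ is an indicator function, the first formula does not depend on $\sigma$, so one projection suffices. In general, a finite bisection suffices; see Remark 1 in Section 5.

### 2.3 Convergence Analysis

Define $\bar y_m^k:=A_k^{-1}\sum_{i\le k}a_iy_m^i$, so that $\theta_m^k=A_k(K_m\bar x^k-\bar y_m^k)$. We measure the objective error and the infeasibility together by

$$
\Delta_k(\lambda):=F(\bar x^k)+R(\bar x^k)+\sum_m\Big(H_m(\bar y_m^k)+\lambda_m\|K_m\bar x^k-\bar y_m^k\|\Big)-\Psi(x^\star).
$$

Adding the subgradient inequalities provided by Assumption 1 shows that $\Delta_k(\lambda)\ge0$ whenever $\lambda\ge\lambda^\star$ componentwise.

**Theorem 1 (convergence rate of the self-tuning algorithm).** *There is a universal constant $C$ such that the following holds. Let $\alpha,\beta\in\mathbb R_+^M$ satisfy $\lambda:=\alpha+\beta\ge\lambda^\star$. Suppose that, with $\ell:=\log(3Mk)$,*

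$$
k\ \ge\ C\left[\sqrt{\frac L\mu}\log\frac{2LD}{\mu\sqrt\varepsilon}+\frac{\|\alpha\|_\omega+\sqrt\ell\,\Gamma(\beta)}{\mu\sqrt\varepsilon}+\Big(\frac{\ell\,\Lambda(\beta)}{\mu\sqrt\varepsilon}\Big)^{2/3}\right].\tag{6}
$$

*Then*

$$
\text{(i)}\quad\|x^k-x^\star\|^2\le\varepsilon,\qquad\qquad\text{(ii)}\quad\Delta_k(\lambda)\le\mu\varepsilon.
$$

*If every $H_m$ is $\lambda_m$-Lipschitz, then also*

$$
\text{(iii)}\quad\Psi(\bar x^k)-\Psi(x^\star)\le\mu\varepsilon.
$$

The vectors $\alpha$ and $\beta$ are not inputs of the algorithm. Taking $\beta=0$ gives the rate of the supplied weights, without a logarithmic factor. Taking $\alpha=0$ gives the result announced in the introduction.

**Corollary 1 (the best weights in hindsight).** *Suppose that $\kappa_m=\|K_m\|$ and that $s$ nodes are active. There is a universal constant $C'$ such that $\|x^k-x^\star\|^2\le\varepsilon$ whenever*

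$$
k\ge C'\left[\sqrt{\frac L\mu}\log\frac{2LD}{\mu\sqrt\varepsilon}+\frac{\sqrt\ell\,\Gamma(\lambda^\star)}{\mu\sqrt\varepsilon}+s\,\ell\right].
$$

*In this condition, $\Gamma(\lambda^\star)$ can be replaced by $\|\lambda^\star\|_{\omega'}$ for any admissible $\omega'$.*

*Proof.* Take $\beta=\lambda^\star$ and set $X=\sqrt\ell\,\Gamma(\lambda^\star)/(\mu\sqrt\varepsilon)$. By (3), the last term in (6) is at most $X^{2/3}(\pi s\ell/2)^{1/3}\le X+s\ell$. $\square$

Strong convexity can be removed by regularization.

**Corollary 2 (the convex case).** *Suppose that $R$ is only convex, that every $H_m$ is $\lambda_m$-Lipschitz, and that (1) has a solution $x^\star$ with $\|x^0-x^\star\|\le D$. Given $\varepsilon'>0$, run the algorithm on $\Psi+\frac\mu2\|\cdot-x^0\|^2$, with $\mu=\varepsilon'/D^2$, $\varepsilon=D^2/2$ and smoothness bound $L+\mu$. Set $r=(1+LD^2/\varepsilon')^{1/2}$. Then, for a universal constant $C''$, we have $\Psi(\bar x^k)-\Psi(x^\star)\le\varepsilon'$ whenever*

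$$
k\ge C''\left[r\log(2r)+\frac{\sqrt\ell\,\Gamma(\lambda)D}{\varepsilon'}+\Big(\frac{\ell\,\Lambda(\lambda)D}{\varepsilon'}\Big)^{2/3}\right].
$$

*Proof.* The regularized problem satisfies Assumption 1, because the $H_m$ are finite. Its solution is within distance $D$ of $x^0$, and its optimal value is at most $\Psi(x^\star)+\varepsilon'/2$. Apply Theorem 1 (iii) with $\alpha=0$. $\square$

## 3 Lower Bounds

We first show that $\Gamma$ is the right constant. Consider deterministic methods that know $R$, the operators and $\lambda$. In each round, such a method chooses one point $y_m$ per node and learns $\operatorname{prox}_{tH_m}(y_m)$ for all $t>0$. All other computations and communications are free. By (5), this class contains our algorithm.

As usual, a lower bound requires large dimension. We obtain it by applying the operators to vector-valued variables, that is, by replacing $K_m$ with $K_m\otimes I$. By Lemma 1, this increases $\Gamma$ by a factor of at most $\sqrt{\pi/2}$.

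**Theorem 2 (lower bound for all operators and multiplier norms).** *Fix $K_1,\dots,K_M$, $\lambda\in\mathbb R_+^M$, $\mu>0$ and $N\ge1$, and set $d=2N(M+1)+2$. There is a $\mu$-strongly convex function $R$ on $\mathcal X\otimes\mathbb R^{2d}$ with the following property. For every method as above, there are $\lambda_m$-Lipschitz convex functions $H_m$ such that, on problem (1) with $F=0$ and operators $K_m\otimes I_{2d}$, the output $\hat x$ after $N$ rounds satisfies*

$$
\|\hat x-x^\star\|^2\ge\frac{\Gamma(\lambda)^2}{72\,\mu^2N^2}.
$$

Next, we show that the loss incurred by fixed weights affects the iterates, not only their analysis. For $F_m\equiv0$, the Distributed PD3O Algorithm of CMR is, in our normalization,

$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\gamma_kR}\Big(x^k-\gamma_k\sum_mK_m^*u_m^k\Big),\\
u_m^{k+1}&=\operatorname{prox}_{(\omega_m/\gamma_{k+1})H_m^*}\Big(u_m^k+\omega_mK_m\Big(\frac{x^{k+1}}{\gamma_{k+1}}+\frac{x^{k+1}-x^k}{\gamma_k}\Big)\Big).
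\end{aligned}\tag{7}
$$

**Proposition 1 (the cost of fixed weights).** *Let $\mathcal X=\mathbb R$, $K_m\equiv1$ and $R(x)=x^2/2$. For all admissible positive weights, there are functions $H_m$ with $x^\star=1$ and $\Gamma(\lambda^\star)=\Lambda(\lambda^\star)=1$ such that the following holds. For every nonincreasing positive sequence $(\gamma_k)$, the iteration (7) started at zero satisfies $|x^k-x^\star|\ge1/2$ for all $k\le\sqrt{2M/5}$.*

On the same instance, Theorem 1 gives $|x^k-x^\star|\le1/4$ after $O(\log^{2/3}(3M))$ rounds.

## 4 Examples

### 4.1 Projection onto an Intersection

Let $R=\frac12\|\cdot-x^0\|^2$, $F=0$ and $K_m\equiv I$, and let $H_m$ be the indicator function of a closed convex set $\mathcal C_m$. Then $\Gamma(\lambda^\star)=\Lambda(\lambda^\star)=\sum_m\|u_m^\star\|=:\Lambda^\star$. The algorithm needs

$$
O\big(\log(2D/\sqrt\varepsilon)+\Lambda^\star\sqrt{\ell/\varepsilon}+\ell\big)
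$$

rounds, with one projection per node and per round. Adding inactive sets changes only $\ell$.

If $\Lambda^\star>0$, we also have $\max_m\operatorname{dist}(\bar x^k,\mathcal C_m)\le\varepsilon/\Lambda^\star$. To see this, apply Theorem 1 (ii) after adding $\Lambda^\star$ to the $m$-th entry of $\lambda^\star$.

### 4.2 Constraints on Separate Variables

Let $\mathcal X=\mathbb R^s$, with $M/s$ constraints on each coordinate. Suppose that one unknown constraint per coordinate is active, with multiplier of norm $1$. The three constants are:

| Approach | Constant |
|---|---|
| Any fixed admissible weights, on the worst such instance | at least $\sqrt M$ |
| The $\ell_1$ bound $\Lambda(\lambda^\star)$ | $s$ |
| $\Gamma(\lambda^\star)$ | $\sqrt s$ |

The algorithm attains the last constant without being told which nodes share a coordinate.

### 4.3 Diagonal Preconditioning

On a single machine, let the $K_m$ be the rows of a matrix $K$. A round then uses one product with $K$, one with $K^*$, and scalar operations on each row. We have $\Gamma(\lambda^\star)=\|\operatorname{diag}(u^\star)K\|_{2\to1}$. This constant is unchanged when constraints are rescaled, and it ignores inactive rows. Corollary 1 thus competes with every diagonal matrix of dual stepsizes, including those chosen with knowledge of the solution.

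## 5 Derivation of the Rates

We use the notation

$$
d^k:=\sqrt{S_{k-1}}\,(x^k-x^{k-1}),\qquad E_k:=\sum_{i\le k}\|d^i\|^2,\qquad e_m^k:=\bar a_kK_m(x^k-x^{k-1}).
$$

Steps 1 and 3 ensure that

$$
\|e_m^k\|\le\|K_md^k\|\le\kappa_m\rho_k,\qquad V_m^k\le\sum_{i\le k}\|K_md^i\|^2,\qquad2L\bar a_k^2\le S_{k-1}(A_{k-1}+\bar a_k).\tag{8}
$$

### 5.1 The Nodes

**Lemma 2 (one round at a node).** *For all $m$ and $k\ge1$,*

$$
\Phi_m^k(\theta_m^k,V_m^k)\le\Phi_m^k(\theta_m^{k-1},V_m^{k-1})+a_k\langle u_m^k,K_mx^k-y_m^k\rangle+\frac{\omega_m}{16}\|K_md^k\|^2.
$$

*Proof.* Let $c(\theta)=\cosh\|\theta\|$. We have $\|\nabla c\|\le c$, $\nabla^2c\preceq cI$ and $c(\theta+h)\le e^{\|h\|}c(\theta)$. For $t=\|h\|\le1/4$, Taylor's formula gives

$$
c(\theta+h)\le\big(1+\tfrac12t^2e^t\big)c(\theta)+\langle\nabla c(\theta),h\rangle\le e^{t^2}c(\theta)+\langle\nabla c(\theta),h\rangle .
$$

Using $e^{-t^2}\le1-t^2/2$ and $1-e^{-2t^2}\le2t^2$, we obtain

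$$
\begin{aligned}
e^{-2t^2}c(\theta+h)&\le\big(1-\tfrac12t^2+2t^3\big)c(\theta)+\langle\nabla c(\theta),h\rangle\\
&\le c(\theta)+\langle\nabla c(\theta),h\rangle.
\end{aligned}\tag{9}
$$

Drop the indices, and write $(\theta,V)=(\theta_m^{k-1},V_m^{k-1})$ and $e=e_m^k$. By (8), $\eta\|e\|\le1/4$ on the range of integration in (4). Apply (9) at $\eta\hat\theta$ with $h=\eta e$, multiply by $\exp(-2\eta^2V)$, and integrate. Together with the quadratic term, this gives

$$
\begin{aligned}
\Phi(\hat\theta+e,V+\|e\|^2)&\le\Phi(\hat\theta,V)+\langle u,e\rangle+\frac\omega{16}\|e\|^2\\
&\le\Phi(\theta,V)+\langle u,\hat\theta+e-\theta\rangle+\frac\omega{16}\|e\|^2.
\end{aligned}\tag{10}
$$

The second inequality uses convexity and $u=\nabla_\theta\Phi(\hat\theta,V)$.

The integrand in (4) is log-convex in $(\theta,V)$, so $\Phi$ is jointly convex. Moreover, $\hat\theta+e-\theta=\bar a_k(K_mx^k-y_m^k)$, and

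$$
(\theta_m^k,V_m^k)=(1-\tau_k)(\theta,V)+\tau_k(\hat\theta+e,V+\|e\|^2).
$$

The claim follows from joint convexity, (10) and (8). $\square$

**Lemma 3 (the potential bounds the residual).** *Let $\alpha_m,\beta_m\ge0$, with $\kappa_m\beta_m\le\rho_1k^{3/2}$. Then*

$$
(\alpha_m+\beta_m)\|\theta_m^k\|\le\Phi_m^k(\theta_m^k,V_m^k)+\frac{4\alpha_m^2}{\omega_m}+8\beta_m\sqrt{2\ell V_m^k}+32\,\ell\,\beta_m\kappa_m\rho_k.
$$

*Proof.* Drop the indices $m$ and $k$ on $\theta$, $V$ and the parameters of the node. First, $\alpha\|\theta\|\le\omega\|\theta\|^2/16+4\alpha^2/\omega$.

Now suppose that $\beta>0$, and define $\eta_0$ by

$$
1/\eta_0=4\kappa\rho_k+\sqrt{V/(2\ell)}.
$$

By (8), $V\le\kappa^2\rho_1^2k^2$, so $1/\eta_0\le5\kappa\rho_1k$. Restricting the integral in (4) to $[\eta_0/2,\eta_0]$ shows that the second term of $\Phi$ is at least $Be^X$, where

$$
B=\kappa\rho_1^3\eta_0/M,\qquad X=\eta_0\|\theta\|/2-2\eta_0^2V.
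$$

Set $q=2\beta/\eta_0$. Then $\beta\|\theta\|=qX+4\beta\eta_0V$ and $qX\le Be^X+q\log(q/B)$. Furthermore,

$$
\frac qB=\frac{2\beta M}{\kappa\rho_1^3\eta_0^2}\le\frac{50Mk^2\kappa\beta}{\rho_1}\le50Mk^{7/2}\le e^{4\ell}.
$$

Therefore

$$
\beta\|\theta\|-Be^X\le4\beta\eta_0V+\frac{8\beta\ell}{\eta_0}\le8\beta\sqrt{2\ell V}+32\,\ell\beta\kappa\rho_k.\qquad\square
$$

### 5.2 The Master

**Lemma 4 (energy inequality).** *For every $k\ge1$,*

$$
A_k\Delta_k(0)+\frac{S_k}2\|x^k-x^\star\|^2+\sum_m\Phi_m^k(\theta_m^k,V_m^k)+\frac3{16}E_k\le\frac32\mu^2\varepsilon.\tag{11}
$$

*Proof.* We bound the three parts of $\Psi$ in round $k$.

*The function $R$.* The definition of $x^k$ and strong convexity give

$$
\begin{aligned}
a_k\big(R(x^k)-R(x^\star)+\langle g^k,x^k-x^\star\rangle\big)\le{}&\frac{S_{k-1}}2\|x^{k-1}-x^\star\|^2\\
&-\frac{S_k}2\|x^k-x^\star\|^2-\frac12\|d^k\|^2.
\end{aligned}\tag{12}
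$$

*The function $F$.* Let $x^+=(A_{k-1}\bar x^{k-1}+\bar a_kx^k)/(A_{k-1}+\bar a_k)$. Then $x^+-p^k=\bar a_k(x^k-x^{k-1})/(A_{k-1}+\bar a_k)$. The descent inequality at $p^k$, convexity and the last inequality in (8) yield

$$
(A_{k-1}+\bar a_k)F(x^+)\le A_{k-1}F(\bar x^{k-1})+\bar a_k\big(F(x^\star)+\langle\nabla F(p^k),x^k-x^\star\rangle\big)+\frac14\|d^k\|^2.
$$

Since $A_k\bar x^k=(1-\tau_k)A_{k-1}\bar x^{k-1}+\tau_k(A_{k-1}+\bar a_k)x^+$, convexity gives

$$
A_kF(\bar x^k)\le A_{k-1}F(\bar x^{k-1})+a_k\big(F(x^\star)+\langle\nabla F(p^k),x^k-x^\star\rangle\big)+\frac14\|d^k\|^2.\tag{13}
$$

*The functions $H_m$.* Since $u_m^k\in\partial H_m(y_m^k)$,

$$
H_m(y_m^k)-H_m(K_mx^\star)\le\langle K_m^*u_m^k,x^k-x^\star\rangle-\langle u_m^k,K_mx^k-y_m^k\rangle.\tag{14}
$$

Add (12), (13), the inequalities (14) multiplied by $a_k$, and those of Lemma 2. All inner products cancel. By (2), the coefficient of $\|d^k\|^2$ on the right is at most $-\frac12+\frac14+\frac1{16}=-\frac3{16}$.

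Sum over the rounds, using $\Phi_m^{k+1}\le\Phi_m^k$, and apply Jensen's inequality to $R$ and the $H_m$. The initial terms satisfy

$$
\frac{S_0}2\|x^0-x^\star\|^2\le\frac{\mu^2\varepsilon}2,\qquad\sum_m\Phi_m^1(0,0)=\rho_1^2=\mu^2\varepsilon.\qquad\square
$$

**Lemma 5 (every round makes progress).**

*(a) If round $i$ is damped, then $\|d^i\|>\rho_i/2$.*

*(b) If at least $n$ of the first $k$ rounds are full, then $\sqrt{S_k}\ge\mu(n-k_0)/3$, where*

$$
k_0:=2+3\sqrt{L/\mu}\,\big(\sqrt2+\log(4L^2/S_0)\big).
$$

*Proof.* (a) Let $\delta_1=x(\tau_i)-x^{i-1}$ and $\delta_2=x(2\tau_i)-x^{i-1}$. Monotonicity of $\partial R$ gives $\langle2\delta_1-\delta_2,\delta_2-\delta_1\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$
(\|\delta_2\|-\|\delta_1\|)(\|\delta_2\|-2\|\delta_1\|)\le0 .
$$

Hence $\|\delta_2\|\le2\|\delta_1\|$. Since $2\tau_i$ was rejected, the claim follows.

(b) The sequences $A_i$ and $S_i=S_0+\mu A_i$ are increasing. Consider a full round starting from $(A,S)$, and let $\hat a$ be the maximum appearing in Step 1. There are three cases.

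- **$\hat a<\sqrt S$ and $\mu A<S_0$.** With $b=S_0/(2L)$, the value $A$ increases by at least $\max\{b,\sqrt{bA}\}$. Thus $\sqrt A$ increases by at least $\sqrt b/3$. This happens at most $1+3\sqrt{2L/\mu}$ times.

- **$\hat a<\sqrt S$ and $\mu A\ge S_0$.** Then $S<4L^2$ and $\hat a\ge S/(2\sqrt{\mu L})$. Thus $S$ is multiplied by at least $1+\frac12\sqrt{\mu/L}$. This happens at most $1+3\sqrt{L/\mu}\log(4L^2/S_0)$ times.

- **$\hat a\ge\sqrt S$.** Since $A\le S/\mu$ and $L\ge\mu$, we have $\hat a\le S/\mu$, so $\sqrt S\ge\mu$. The new value of $S$ is $S+\mu\sqrt S\ge(\sqrt S+\mu/3)^2$.

At least $n-k_0$ rounds fall in the third case. $\square$

### 5.3 Proof of Theorem 1

Define

$$
Q_k:=\frac32\mu^2\varepsilon+4\|\alpha\|_\omega^2+256\pi\,\ell\,\Gamma(\beta)^2+32\,\ell\,\Lambda(\beta)\rho_k.
$$

For a sufficiently large universal constant $C$, condition (6) implies

$$
k\ge8k_0,\qquad\Lambda(\beta)\le\rho_1k^{3/2},\qquad Q_k\le\frac{\mu^2\varepsilon k^2}{1152}.\tag{15}
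$$

In particular, Lemma 3 applies at every node.

We now combine the local bounds. By (8), Lemma 1 and Young's inequality,

$$
\sum_m8\beta_m\sqrt{2\ell V_m^k}\le8\,\Gamma(\beta)\sqrt{\pi\ell E_k}\le\frac{E_k}{16}+256\pi\,\ell\,\Gamma(\beta)^2.
$$

Also, $A_k\Delta_k(\lambda)=A_k\Delta_k(0)+\sum_m\lambda_m\|\theta_m^k\|$. Summing the inequalities of Lemma 3 and using (11), we obtain

$$
A_k\Delta_k(\lambda)+\frac{S_k}2\|x^k-x^\star\|^2+\frac{E_k}8\le Q_k.\tag{16}
$$

The three terms on the left are nonnegative, because $\lambda\ge\lambda^\star$.

It remains to bound $S_k$ and $A_k$ from below. By Lemma 5 (a), every damped round $i\in(k/2,k]$ contributes at least $\mu^2\varepsilon k/8$ to $E_k$. By (15) and (16), there are at most $64Q_k/(\mu^2\varepsilon k)\le k/4$ such rounds. So at least $k/4$ rounds are full, and Lemma 5 (b) gives

$$
S_k\ge\frac{\mu^2k^2}{576}.
$$

Since $S_0\le\mu^2$ and $k\ge8k_0\ge34$, we also have

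$$
A_k=\frac{S_k-S_0}\mu\ge\frac{\mu k^2}{1152}.
$$

Inserting these two bounds in (16) yields

$$
\|x^k-x^\star\|^2\le\frac{1152\,Q_k}{\mu^2k^2}\le\varepsilon,\qquad\Delta_k(\lambda)\le\frac{1152\,Q_k}{\mu k^2}\le\mu\varepsilon.
$$

This proves (i) and (ii). If every $H_m$ is $\lambda_m$-Lipschitz, then $\Psi(\bar x^k)-\Psi(x^\star)\le\Delta_k(\lambda)$, which proves (iii). $\square$

With $\alpha=0$ and $\beta=\lambda^\star$, we have $Q_k=o(k^2)$. So $x^k\to x^\star$ for every fixed value of $\varepsilon$.

**Remark 1 (approximate solution of the scalar equation).** Compute $y_m^k$ from the first formula in (5) with a trial value $\sigma$, and set $u_m^k=\sigma\hat\theta_m^k$. Then $u_m^k\in\partial H_m(y_m^k)$.

The ratio $b_m^k:=\sigma/\sigma_m^k(\|\hat\theta_m^k\|,V_m^{k-1})$ is continuous in $\sigma$ and increases from $0$ to $+\infty$. Starting from $b_m^0=1$, a finite bracketing and bisection therefore achieves

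$$
\big(1-(k+1)^{-2}\big)\,b_m^{k-1}\le b_m^k\le b_m^{k-1}.
$$

Lemma 2 then holds for the potential $b_m^k\Phi_m^k$. Since $\frac12\le b_m^k\le b_m^{k-1}\le1$, inequality (11) holds with $\Phi_m^k/2$ on the left. Applying Lemma 3 to $(2\alpha,2\beta)$ proves Theorem 1 with a larger universal constant.

## 6 Derivation of the Lower Bounds

### 6.1 Proof of Theorem 2

Write $\Gamma=\Gamma(\lambda)$. Choose a unit vector $v$ such that $\sum_m\lambda_m\|K_mv\|=\Gamma$, and unit vectors $z_m$ such that $K_mv=\|K_mv\|z_m$. Set $n=2N$ and $b=\Gamma/(2\sqrt n)$.

**The instance.** Let $e_0,\dots,e_n$ be orthonormal vectors in $\mathbb R^d$. The vector $e_0$ is fixed in advance, and the others are chosen below. The vectors

$$
q_j:=\tfrac12(e_{j-1}-e_j,\ e_{j-1}+e_j)\in\mathbb R^{2d},\qquad j=1,\dots,n,
$$

are orthonormal. Define

$$
R(x)=\begin{cases}\frac\mu2\|t\|^2-b\langle e_0,t\rangle&\text{if }x=v\otimes(t,0)\text{ with }t\in\mathbb R^d,\\+\infty&\text{otherwise,}\end{cases}
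$$

$$
H_m(y)=\lambda_m\Big(\sum_{j=1}^n\langle z_m\otimes q_j,y\rangle^2\Big)^{1/2}.
$$

Every $H_m$ is $\lambda_m$-Lipschitz, so Assumption 1 holds with $\lambda^\star\le\lambda$. Writing $t_j=\langle e_j,t\rangle$, we have

$$
\Psi\big(v\otimes(t,0)\big)=\frac\mu2\|t\|^2-bt_0+\frac\Gamma2\Big(\sum_{j=1}^n(t_{j-1}-t_j)^2\Big)^{1/2}.
$$

**The solution.** The minimizer is $t^\star=c\sum_{j=0}^ne_j$, with $c=b/(\mu(n+1))$. Indeed, the numbers $\varphi_j=b(1-j/(n+1))$ satisfy $\|\varphi\|\le b\sqrt n=\Gamma/2$. Hence

$$
\sum_{j=1}^n\varphi_j(e_{j-1}-e_j)=be_0-\mu t^\star
$$

is a subgradient of the last term at $t^\star$.

**The adversary.** A query $y$ at node $m$ determines two vectors $y',y''\in\mathbb R^d$ through $\langle z_m\otimes q,y\rangle=\langle q,(y',y'')\rangle$ for all $q$. After seeing the queries of round $k$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all vectors $y',y''$ obtained so far.

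Every query of round $k$ is then orthogonal to $z_m\otimes q_j$ for $j>k$, whatever the later choices. For any stepsize, the proximity operator of $H_m$ only shrinks the projection of the query onto $\operatorname{span}\{z_m\otimes q_j\}$. So the answers depend only on $e_0,\dots,e_k$, and they are consistent with the final instance.

Given the output $\hat x$, define $\hat t$ by $\langle v\otimes(t,0),\hat x\rangle=\langle t,\hat t\rangle$ for all $t$. Choose $e_{N+1},\dots,e_n$ orthogonal to $\hat t$ and to all previous vectors. These choices are possible, because $d=(n+1)+2MN+1$. Then

$$
\|\hat x-x^\star\|^2\ge Nc^2=\frac{\Gamma^2}{8\mu^2(2N+1)^2}\ge\frac{\Gamma^2}{72\,\mu^2N^2}.\qquad\square
$$

### 6.2 Proof of Proposition 1

By (2), some node has weight $w\le1/M$. Give it the indicator function of $\{1\}$, and set $H_m=0$ at the other nodes. Then $x^\star=1$, and the only nonzero multiplier is $-1$. The iteration (7) becomes

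$$
x^{k+1}=\frac{x^k-\gamma_ku^k}{1+\gamma_k},\qquad u^{k+1}=u^k+w\Big(\frac{x^{k+1}-1}{\gamma_{k+1}}+\frac{x^{k+1}-x^k}{\gamma_k}\Big).
$$

We always have $|x^{k+1}|\le|x^k|+\gamma_k|u^k|$. If $|x^k|$ and $|x^{k+1}|$ are at most $1/2$, then $\gamma_{k+1}\le\gamma_k$ gives

$$
\gamma_{k+1}|u^{k+1}|\le\gamma_k|u^k|+5w/2.
$$

By induction, for all $k\le\sqrt{2M/5}$,

$$
\gamma_k|u^k|\le\frac{5wk}2,\qquad|x^k|\le\frac{5wk(k-1)}4\le\frac12.\qquad\square
$$

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- L. Condat, G. Malinovsky and P. Richtárik. Distributed proximal splitting algorithms with rates and acceleration. *Front. Signal Process.*, 2022. arXiv:2010.00952.
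- L. Condat, A. Sadiev and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 1993.
- A. Ene and H. L. Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. *AAAI*, 2022.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- G. Lan and T. Li. Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers. arXiv:2410.01979, 2024.
- Y. Malitsky and T. Pock. A first-order primal-dual algorithm with linesearch. *SIAM J. Optim.*, 2018.
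- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
- T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*, 2011.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- A. Sadiev, L. Condat and P. Richtárik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.
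- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Z. Xu, G. Taylor, H. Li, M. Figueiredo, X. Yuan and T. Goldstein. Adaptive consensus ADMM for distributed optimization. *ICML*, 2017.
- W. Zhang, W. Gao and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.
- Z. Zhang and G. Lan. Optimal methods for convex risk-averse distributed optimization. *SIAM J. Optim.*, 2023.
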